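\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Independent or Collaborative Service:\\ A Short Proof of the Threshold Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a clearing system of Lu, Lewis and Pender in which each flexible server either handles its next job alone or shares it with one of a limited number of dedicated servers. Service times are exponential, holding costs are linear, and waiting in the initial queue has a positive cost. Those authors showed that an optimal policy has a threshold in the queue length, determined when the threshold is finite, and proved that the decision is monotone in the number of jobs at the collaborative station.

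We give a short, self-contained proof of this characterization for all service rates and server counts. We place the model in a class that is closed under exchanging the two stations, so that only one ordering of the service costs needs treatment. Two identities for differences of the value function then give the thresholds, and concavity of the service rates gives the monotonicity. The proof consists of three brief inductions, none of which splits into cases according to the optimal action.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study a pool of flexible servers working through a backlog, with optional help from dedicated servers. A nurse practitioner, for instance, may see a patient alone or arrange a joint consultation with a physician. The joint service may be cheaper or quicker. When every physician is occupied, however, the practitioner waits with the patient and the backlog drains more slowly. Two questions arise:
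\begin{itemize}
\item How should the choice of service depend on the size of the backlog?
\item How should it depend on the number of jobs already committed to collaboration?
\end{itemize}

Lu, Lewis and Pender \cite{LLP} answered both for a Markov decision process with exponential services, linear holding costs and no arrivals. Their proof treats the first question in five propositions, covering different regions of the parameter and state spaces. It treats the second in six cases, given by two orderings of the service rates and three levels of occupancy. Many of these divide further according to which action attains each of several minima.

We prove the same characterization \cite[Theorems 3.1--3.4]{LLP} using three observations. First, if both stations are allowed a capacity limit, their labels become interchangeable, and we may assume that Station 2 has the lower expected cost per service. The states then fall into two blocks, one on each side of the peak of the total service rate. Second, the cost difference between the two actions depends on the neighboring difference to its left only through the negative part of that neighbor. The differences in the left block are non-negative, so they have no effect on the right block, where the differences decrease steadily with the backlog. Third, the holding cost is affine in the occupancy of Station 2 while the service rates are concave. One second difference of the optimality equation therefore replaces all six cases.

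Our subject is the structure of the optimal policy. The heuristics of \cite[Section 4]{LLP} and their error bounds are separate results that we do not revisit.

\subsection{Operational implications}
The proof puts the policy of \cite{LLP} in a compact form. Call a station \emph{cheaper} if one service there, waiting excluded, has the lower expected cost. Call it \emph{faster} at a given decision if sending the job there results in the higher total service rate.
\begin{itemize}
\item \textbf{When cost and speed agree.} If the cheaper station is at least as fast as the other, use it at every backlog.
\item \textbf{When they conflict.} Use the cheaper station up to a finite backlog, possibly zero, and the faster station beyond it.
\item \textbf{Congestion.} At a fixed backlog, a station that is optimal stays optimal if one of its jobs is moved to the other station.
\end{itemize}

\subsection{Organization of paper}
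Section \ref{sec:lit} reviews earlier work and records what we take from it. Section \ref{sec:model} sets up the model. The theorems appear in Section \ref{sec:main}, where they are deduced from three propositions stated in Section \ref{sec:support}. Section \ref{sec:conclusion} concludes, and the appendix proves the propositions.

\section{Literature Review}\label{sec:lit}
Threshold rules are classical for servers of unequal speed. Agrawala et al.\ \cite{ACGT} showed that one minimizes the expected flow time of a fixed set of exponential jobs. With Poisson arrivals and two servers, threshold optimality is due to Lin and Kumar \cite{LK}, and simpler proofs were given by Walrand \cite{Walrand} and Koole \cite{Koole95}. More recently, Wang et al.\ \cite{Wang} treated one fast and two identical slow servers, and Jeff and Modiano \cite{JM} studied a choice between two service modes in computation offloading. In these models the controller can leave a server unused. Here a free flexible server must take a job, and it stays with that job through any further wait.

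Propagating inequalities through the optimality equations by induction is a standard method; see Hajek \cite{Hajek} for routing to two stations and Koole \cite{Koole06} for a general account. We use this method, and we claim no novelty for the elementary identity \eqref{eq:E} for a difference of minima.

The closest work is \cite{LLP}, which contains the only earlier proof of these theorems that we know of. The model, the theorems and the plan of tracking the sign and monotonicity of a difference $D$ all come from there. So do the boundary values \eqref{eq:D0}, the expansion \eqref{eq:D} and the monotonicity of the value function in the backlog \cite[Lemmas 4.4, A.1 and A.2]{LLP}, each of which we derive below in a few lines. That paper also obtains recursions for $D$ under sign conditions, as consequences of its monotonicity theorem. We instead start from an unconditional recursion. Our contribution is to combine it with the reduction by symmetry and the concavity argument of Proposition \ref{prop:diag}. No result of \cite{LLP} is assumed.

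\section{Problem Description and Main Results}\label{sec:model}
There are $C_1\ge1$ flexible servers and $C_2\ge1$ dedicated servers, with no ordering imposed on $C_1$ and $C_2$. Finitely many jobs are present at time zero and none arrive later. A flexible server that becomes free takes a job from the queue, if there is one, and accompanies it to one of two stations until it is finished. At Station 1 (independent service) work starts at once, at exponential rate $\mu_1>0$. At Station 2 (collaborative service) up to $C_2$ jobs are served at a time, each at exponential rate $\mu_2>0$, and the others wait.

In state $(i,k,\ell)$ there are $i$ jobs in the queue, $k$ at Station 1 and $\ell$ at Station 2. We have $k+\ell\le C_1$, with equality when $i\ge1$. Cost accrues at rate $ih_0+kh_1+\ell h_2$, where $h_0>0$ and $h_1,h_2\ge0$. (The finiteness of the thresholds in \cite{LLP} also uses $h_0>0$.) Let $v(i,k,\ell)$ be the minimal expected cost of emptying the system, and put
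\[
b:=\frac{h_1}{\mu_1}-\frac{h_2}{\mu_2}.
\]

We work in a slightly larger class of systems, in which Stations 1 and 2 serve at most $n_1$ and $n_2$ jobs at a time, for positive integers satisfying
\begin{equation}\label{eq:class}
n_1+n_2\ge C_1.
\end{equation}
The \emph{original system} has $(n_1,n_2)=(C_1,C_2)$. When Station 2 holds $j$ jobs and Station 1 holds $C_1-j$, the service rates and the cost rate are
\begin{gather*}
a_j:=\mu_1\min\{C_1-j,n_1\},\qquad s_j:=\mu_2\min\{j,n_2\},\qquad d_j:=a_j+s_j>0,\\
g_i(j):=ih_0+(C_1-j)h_1+jh_2 .
\end{gather*}
As functions of $j\in\{0,\dots,C_1\}$, the three service rates are concave and $g_i$ is affine.

With an empty queue there are no decisions and the stations drain separately. Adding the expected costs between successive departures at each station gives
\begin{equation}\label{eq:empty}
v(0,k,\ell)=\sum_{m=1}^{k}\alpha_m+\sum_{m=1}^{\ell}\beta_m,\qquad
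\alpha_m:=\frac{h_1}{\mu_1}\max\Big\{1,\frac{m}{n_1}\Big\},\quad
\beta_m:=\frac{h_2}{\mu_2}\max\Big\{1,\frac{m}{n_2}\Big\}.
\end{equation}
Both sequences are non-negative and non-decreasing, and $\alpha_1-\beta_1=b$.

Write $V_i(j):=v(i,C_1-j,j)$. For $0\le j<C_1$, let $W_i(j)$ be the optimal cost at a moment when exactly one flexible server is free, $i$ jobs are in the queue and $j$ are at Station 2:
\begin{equation}\label{eq:W}
W_0(j):=v(0,C_1-1-j,j),\qquad W_{i+1}(j):=\min\{V_i(j),V_i(j+1)\}.
\end{equation}
Every transition removes a job, so the problem has finitely many stages and is solved by backward induction \cite[Chapter 4]{Puterman}. Conditioning on the first completion gives the optimality equation
\begin{equation}\label{eq:opt}
a_j\big[V_i(j)-W_i(j)\big]+s_j\big[V_i(j)-W_i(j-1)\big]=g_i(j),\qquad i\ge0,\quad 0\le j\le C_1 .
\end{equation}
Here and below, a term with coefficient $s_0=0$ or $a_{C_1}=0$ is omitted. Finally, define
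\[
D_i(j):=V_i(j)-V_i(j+1),\qquad i\ge0,\quad 0\le j<C_1,
\]
which is $D(i,C_1-j,j)$ in the notation of \cite{LLP}. By \eqref{eq:empty},
\begin{equation}\label{eq:D0}
D_0(j)=\alpha_{C_1-j}-\beta_{j+1}.
\end{equation}

\subsection{Main results}\label{sec:main}
One definition lets us handle both kinds of service completion together.

\begin{definition}\label{def:decision}
A completion in state $(i,k,\ell)$ with $i\ge1$ leads to \textbf{decision $(i,j)$}, where $j\in\{0,\dots,C_1-1\}$ is the number of jobs left at Station 2. Thus $j=\ell$ after a completion at Station 1, and $j=\ell-1$ after one at Station 2.
\end{definition}

By \eqref{eq:W}, collaborative service is optimal at decision $(i,j)$ exactly when $D_{i-1}(j)\ge0$, and independent service exactly when $D_{i-1}(j)\le0$. Any policy that takes an optimal action at every decision is optimal. The three theorems concern the original system, in which
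\begin{equation}\label{eq:slope}
d_{j+1}-d_j=\mu_2\,\mathbb{I}\{j<C_2\}-\mu_1 .
\end{equation}

\begin{theorem}\label{thm:one}
Suppose $\frac{h_1}{\mu_1}\ge\frac{h_2}{\mu_2}$, and fix $0\le j<C_1$.
\begin{enumerate}
\item If $\mu_1\le\mu_2$ and $j<C_2$, collaborative service is optimal at $(i,j)$ for every $i\ge1$.
\item Otherwise there is a finite integer $N(j)\ge0$ such that collaborative service is optimal at $(i,j)$ for $i<N(j)+1$, and independent service is optimal for $i\ge N(j)+1$.
\item In Statement 2, one can take $N(j)=0$ if $\frac{h_1}{\mu_1}\le\max\big\{1,\frac{j+1}{C_2}\big\}\frac{h_2}{\mu_2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:slope}, the hypothesis of Statement 1 is equivalent to $d_{j+1}\ge d_j$. If it holds, Proposition \ref{prop:left} gives $D_i(j)\ge0$ for all $i$. If it fails, Proposition \ref{prop:right} shows that $D_i(j)$ falls by at least a fixed positive amount with each step in $i$. Then $N(j):=\min\{i\ge0:D_i(j)\le0\}$ is finite and has the required property. By \eqref{eq:D0}, the hypothesis of Statement 3 says that $D_0(j)\le0$.
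\end{proof}

\begin{theorem}\label{thm:two}
Suppose $\frac{h_1}{\mu_1}\le\frac{h_2}{\mu_2}$, and fix $0\le j<C_1$.
\begin{enumerate}
\item If $\mu_1<\mu_2$ and $j<C_2$, there is a finite integer $\tilde N(j)\ge0$ such that independent service is optimal at $(i,j)$ for $i<\tilde N(j)+1$, and collaborative service is optimal for $i\ge\tilde N(j)+1$.
\item Otherwise independent service is optimal at $(i,j)$ for every $i\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Exchange the labels of the stations, together with their rates, costs and capacities. This preserves \eqref{eq:class}. Marking the resulting \emph{mirror system} with hats, we have $\hat V_i(m)=V_i(C_1-m)$ and $\hat d_m=d_{C_1-m}$. Hence, with $j':=C_1-1-j$,
\begin{equation}\label{eq:mirror}
\hat b=-b,\qquad \hat D_i(j')=-D_i(j),\qquad \hat d_{j'+1}-\hat d_{j'}=-(d_{j+1}-d_j).
\end{equation}
Here $\hat b\ge0$, and by \eqref{eq:slope} the hypothesis of Statement 1 is equivalent to $\hat d_{j'+1}<\hat d_{j'}$. If it holds, Proposition \ref{prop:right} for the mirror system shows that $D_i(j)$ rises by at least a fixed positive amount with each step in $i$. Take $\tilde N(j):=\min\{i\ge0:D_i(j)>0\}$. If it fails, Proposition \ref{prop:left} for the mirror system gives $D_i(j)\le0$ for all $i$.
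\end{proof}

\begin{theorem}\label{thm:three}
Let $i\ge1$ and $1\le j<C_1$. If collaborative service is optimal at $(i,j)$, it is optimal at $(i,j-1)$. If independent service is optimal at $(i,j-1)$, it is optimal at $(i,j)$.
\end{theorem}

\begin{proof}
Write $D=D_{i-1}$. For every system satisfying \eqref{eq:class} and every $1\le j<C_1$, we show
\[
\text{(I)}\quad D(j)\ge0\ \Longrightarrow\ D(j-1)\ge0,\qquad\qquad
\text{(II)}\quad D(j-1)\le0\ \Longrightarrow\ D(j)\le0 .
\]
Let $b\ge0$. If $d_j<d_{j-1}$, both follow from Proposition \ref{prop:diag}. Otherwise Proposition \ref{prop:left} gives $D(j-1)\ge0$, strictly so when $b>0$. Thus (I) holds for $b\ge0$ and (II) holds for $b>0$. By \eqref{eq:mirror}, passing to the mirror system negates $b$ and exchanges (I) with (II). So (II) also holds for $b\le0$, and (I) for $b<0$.
\end{proof}

\begin{remark}
For $C_2<C_1$, setting $j=\ell$ and $j=\ell-1$ in the three theorems gives every clause of \cite[Theorems 3.1--3.3]{LLP}. The thresholds $N_1$ and $N_2$ there correspond to our $N$, and $N_3$ to our $\tilde N$. For $C_2\ge C_1$ the condition $j<C_2$ is automatic, and we obtain \cite[Theorem 3.4]{LLP}. We read those statements in agreement with the tables that accompany them. Thus part 2(a) of their Theorem 3.1 concerns a completion at Station 1, the policies in their Theorem 3.2 use independent service below the threshold, and $h_1/\mu_2$ in their Theorem 3.4 stands for $h_1/\mu_1$.
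\end{remark}

\subsection{Supporting results}\label{sec:support}
The following propositions hold for every system satisfying \eqref{eq:class}. Let $j^*$ be the largest maximizer of $d_j$ over $0\le j\le C_1$. By concavity,
\[
d_{j+1}\ge d_j\ \text{ for }0\le j<j^*,\qquad d_{j+1}<d_j\ \text{ for }j^*\le j<C_1 .
\]
Table \ref{table:blocks} summarizes the behavior of $D$ on these two blocks. The proofs are in Appendix \ref{sec:proofs}.

\begin{table}[htbp]
\centering
\caption{The difference $D_i(j)$ when $b\ge0$}\label{table:blocks}
\begin{tabular}{|c|c|c|}
\hline
Block & Total service rate & $D_i(j)$\\ \hline
$j<j^*$ & $d_{j+1}\ge d_j$ & non-negative\\ \hline
$j\ge j^*$ & $d_{j+1}<d_j$ & decreasing to $-\infty$ in $i$, non-increasing in $j$\\ \hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:left}
If $b\ge0$ and $0\le j<j^*$, then $D_i(j)\ge\mu_1b/d_j$ for all $i\ge0$.
\end{proposition}

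\begin{proposition}\label{prop:right}
If $b\ge0$ and $j^*\le j<C_1$, then for all $i\ge0$,
\begin{equation}\label{eq:drift}
D_{i+1}(j)-D_i(j)\le h_0\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)<0 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:diag}
If $b\ge0$ and $j^*<j<C_1$, then $D_i(j-1)\ge D_i(j)$ for all $i\ge0$.
\end{proposition}

For the original system, \cite[Proposition 3.11]{LLP} proves the last inequality at every $j$. The theorems need it only on the right block, because the sign of $D$ already settles the decision on the left.

\section{Conclusion}\label{sec:conclusion}
The characterization of Lu, Lewis and Pender rests on two comparisons: which station is cheaper, and which assignment gives the higher total service rate. Once the stations are treated symmetrically, three inductions cover all parameter regimes. Since the propositions use only \eqref{eq:class}, they also describe the optimal policy when independent service has limited capacity, provided the two stations together can serve $C_1$ jobs at once. Our inductions rely on the backlog never growing, so a model with arrivals would need a further argument.

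\appendix
\section{Appendix}

\subsection{Preliminaries for supporting results}
Write $x\wedge0=\min\{x,0\}$ and $x\vee0=\max\{x,0\}$, and define
\[
E_i(j):=W_i(j-1)-W_i(j),\qquad i\ge0,\quad 1\le j<C_1 .
\]
Statements about $E_i$ and $D_i$ refer only to indices at which they are defined. By \eqref{eq:empty}, $E_0(j)=\alpha_{C_1-j}-\beta_j$.

\begin{lemma}\label{lem:basic}
For all $i\ge0$,
\begin{align}
D_i(j)&=\frac{g_i(j)}{d_j}-\frac{g_i(j+1)}{d_{j+1}}+\frac{s_j}{d_j}E_i(j)+\frac{a_{j+1}}{d_{j+1}}E_i(j+1),\label{eq:D}\\
E_{i+1}(j)&=\big(D_i(j-1)\wedge0\big)+\big(D_i(j)\vee0\big),\label{eq:E}\\
V_{i+1}(j)&\ge V_i(j).\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:opt} at $j$ and at $j+1$ can be written as
\[
V_i(j)-W_i(j)=\frac{g_i(j)+s_jE_i(j)}{d_j},\qquad
V_i(j+1)-W_i(j)=\frac{g_i(j+1)-a_{j+1}E_i(j+1)}{d_{j+1}} .
\]
Subtracting gives \eqref{eq:D}. By \eqref{eq:W},
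\[
W_{i+1}(j-1)-V_i(j)=D_i(j-1)\wedge0,\qquad V_i(j)-W_{i+1}(j)=D_i(j)\vee0 .
\]
Adding gives \eqref{eq:E}. Lastly, $W_1(j)-W_0(j)=\min\{\alpha_{C_1-j},\beta_{j+1}\}\ge0$ by \eqref{eq:empty}. If $W_{i+1}\ge W_i$, then $V_{i+1}\ge V_i$ by \eqref{eq:opt}, and so $W_{i+2}\ge W_{i+1}$ by \eqref{eq:W}. Induction gives \eqref{eq:mono}.
\end{proof}

\subsection{Proof of supporting results}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:left}]
If $n_2\le m<C_1$, then $C_1-m\le n_1$ by \eqref{eq:class}, so $d_{m+1}-d_m=-\mu_1<0$. Hence $j^*\le n_2$. For $m\le j^*$ we therefore have $mh_2=\beta_1s_m$, and
\[
\frac{g_i(m)}{d_m}=\beta_1+\frac{u_m}{d_m},\qquad\text{where}\quad u_m:=ih_0+(C_1-m)h_1-\beta_1a_m .
\]
For all $0\le m<C_1$ we have $u_m-u_{m+1}\ge h_1-\beta_1\mu_1=\mu_1b\ge0$. Since $u_{C_1}=ih_0\ge0$, every $u_m$ is non-negative. For $j<j^*$, the inequality $d_{j+1}\ge d_j$ now gives
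\begin{equation}\label{eq:cost}
\frac{g_i(j)}{d_j}-\frac{g_i(j+1)}{d_{j+1}}\ge\frac{u_j-u_{j+1}}{d_j}\ge\frac{\mu_1b}{d_j}.
\end{equation}

We show by induction on $i$ that $E_i(m)\ge0$ for all $m\le j^*$, obtaining the proposition along the way. For such $m$, $E_0(m)=\alpha_{C_1-m}-\beta_1\ge b\ge0$. If the claim holds at $i$, then \eqref{eq:D} and \eqref{eq:cost} give $D_i(j)\ge\mu_1b/d_j\ge0$ for all $j<j^*$. By \eqref{eq:E}, $E_{i+1}(m)=D_i(m)\vee0\ge0$ for $m\le j^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:right}]
We show by induction on $i$ that $E_{i+1}(m)\le E_i(m)$ for all $m\ge j^*$, again obtaining the proposition along the way. With $k=C_1-m$, equations \eqref{eq:D0} and \eqref{eq:E} give
\[
E_1(m)=\big((\alpha_{k+1}-\beta_m)\wedge0\big)+\big((\alpha_k-\beta_{m+1})\vee0\big).
\]
The first term equals $(\alpha_k-\beta_m)\wedge0$. Indeed, if $m\le n_2$ both vanish, as $\beta_m=\beta_1\le\alpha_1$. If $m>n_2$, then $k<n_1$ and $\alpha_{k+1}=\alpha_k$. The second term is at most $(\alpha_k-\beta_m)\vee0$. Hence $E_1(m)\le\alpha_k-\beta_m=E_0(m)$.

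Suppose the claim holds at $i$. Since $g_{i+1}=g_i+h_0$, subtracting \eqref{eq:D} at $i$ from \eqref{eq:D} at $i+1$ gives \eqref{eq:drift} for all $j\ge j^*$. Consequently $D_{i+1}\vee0\le D_i\vee0$ at indices from $j^*$ on. Also $D_{i+1}\wedge0\le D_i\wedge0$ at \emph{every} index, because both sides vanish below $j^*$ by Proposition \ref{prop:left}. By \eqref{eq:E}, the claim holds at $i+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
We use induction on $i$. The case $i=0$ follows from \eqref{eq:D0}, since $\alpha$ and $\beta$ are non-decreasing.

Let $i\ge1$, and suppose that $D_{i-1}$ is non-increasing from $j^*$ on. Then $D_{i-1}\wedge0$ is non-increasing everywhere, since it vanishes below $j^*$ by Proposition \ref{prop:left}. By \eqref{eq:E}, $E_i$ is non-increasing from $j^*$ on. Fix $j^*<j<C_1$ and put $e:=E_i(j)$. By \eqref{eq:E} and Proposition \ref{prop:right},
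\begin{equation}\label{eq:e}
e\ge\big(D_{i-1}(j)\wedge0\big)+\big(D_{i-1}(j)\vee0\big)=D_{i-1}(j)\ge D_i(j).
\end{equation}

Set $X_m:=V_i(m)-W_i(m)$ and $Y_m:=V_i(m)-W_i(m-1)$, so that \eqref{eq:opt} reads $a_mX_m+s_mY_m=g_i(m)$. Both $W_i(j)$ and $W_i(j-1)$ are at most $V_{i-1}(j)$ by \eqref{eq:W}, so $X_j,Y_j\ge0$ by \eqref{eq:mono}. Since $g_i(j-1)+g_i(j+1)=2g_i(j)$ and $a,s$ are concave,
\begin{equation}\label{eq:concave}
\sum_{m=j\pm1}\big[a_m(X_m-X_j)+s_m(Y_m-Y_j)\big]
=(2a_j-a_{j-1}-a_{j+1})X_j+(2s_j-s_{j-1}-s_{j+1})Y_j\ge0 .
\end{equation}
By the definitions and the monotonicity of $E_i$, the four differences on the left satisfy
\begin{align*}
X_{j-1}-X_j&=D_i(j-1)-e, & Y_{j-1}-Y_j&=D_i(j-1)-E_i(j-1)\le D_i(j-1)-e,\\
Y_{j+1}-Y_j&=e-D_i(j), & X_{j+1}-X_j&=E_i(j+1)-D_i(j)\le e-D_i(j).
\end{align*}
(The undefined quantities $Y_0$ and $X_{C_1}$ carry zero coefficients and are omitted.) Substituting in \eqref{eq:concave}, and then using $d_{j+1}\le d_{j-1}$ together with \eqref{eq:e}, we get
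\[
0\le d_{j-1}\big[D_i(j-1)-e\big]+d_{j+1}\big[e-D_i(j)\big]\le d_{j-1}\big[D_i(j-1)-D_i(j)\big].
\]
As $d_{j-1}>0$, this completes the induction.
\end{proof}

\end{document}
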